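# Generalization of Convexified GNN Layers: A Short Proof for Filter-Wise Constraints or Node-Additive Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a graph neural network (GNN) can be convexified by moving its filters to a reproducing kernel Hilbert space. Cohen and Agmon state that the risk of the trained convex layer approaches that of the best GNN layer. This paper gives a short, self-contained proof of their bound, without its logarithmic factor, for i.i.d. normalized layer inputs and an exactly factorized kernel matrix. The proof uses one exchange argument and a variance computation, and needs no matrix concentration. Over the class with one norm constraint per filter, which the original proof analyzes, it covers every Lipschitz loss. Over the larger nuclear norm ball, which the original algorithm searches, it covers every Lipschitz loss that is a sum over the nodes. Finally, we show that some restriction is needed in the latter case, since the bound fails there for general convex Lipschitz losses.

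## 1 Introduction

Robots in a swarm act on information gathered from their neighbors, which makes GNNs a natural model for their controllers. Yet, training a GNN is a non-convex problem. [Cohen and Agmon, 2021] thus propose *Convexified GNNs* (Cx-GNNs), whose layers are linear in a kernel feature map. Their main result, Theorem 1, concerns a layer with $F$ output features, trained on $m$ samples with an $L$-Lipschitz loss. It bounds the excess risk over the best GNN layer by

$$
\frac{cL\tilde B\sqrt{\log(mF)\,\mathbb E\|\mathbf K(X)\|_2}}{\sqrt m},\tag{1}
$$

where $\tilde B$ is the radius of the convex class, $\mathbf K(X)$ is the kernel matrix of one random input, and $c$ is universal.

Two convex classes appear in that result. The algorithm minimizes over a nuclear norm ball, whereas the proof treats the output as a minimizer over a smaller class, in which each filter is bounded separately. We handle both, for one layer with i.i.d. normalized inputs and an exact kernel factorization. We prove (1) **without the logarithm** for the smaller class with any Lipschitz loss, and for the nuclear norm ball with any Lipschitz loss that is a sum over the nodes (Section 4).

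For the nuclear norm ball with an arbitrary Lipschitz loss on $n$ nodes, our bound has an extra factor $\sqrt n$. We do not prove (1) in this broadest reading, because **it is false there** (Section 6).

The idea is to exchange the samples, one at a time, for Gaussian linear terms. Afterwards, only the variance of a sum of independent vectors remains to be computed. For the nuclear norm ball, we first turn the constraint into a quadratic penalty, which splits over the nodes.

## 2 Related Work

[Zhang et al., 2017] prove the prototype of (1) for convolutional networks with a scalar output. They pass to Rademacher complexity [Bartlett and Mendelson, 2002], dualize the nuclear norm, truncate the feature map, and apply the matrix Bernstein inequality of [Minsker, 2017]. [Cohen and Agmon, 2021] model their proof on this one, and [Cohen et al., 2026] take the Rademacher route for message-passing networks. In contrast, our main proof never estimates the spectral norm of a random sum, and it quotes no result from learning theory. We retain the power series embedding of [Shalev-Shwartz et al., 2011; Zhang et al., 2017] and the usual projection onto the sample, both of which are proved below.

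[Maurer, 2016], extending [Meir and Zhang, 2003], proves a vector contraction inequality one sample at a time. This is the closest work in technique: our Lemma 1 is his argument with symmetrization merged into the same step. Parts (a) and (c) of our theorem can also be derived from his inequality, while part (b) needs the additional splitting over nodes. Quadratic penalties inside such suprema are familiar from [Liang et al., 2015]. Related bounds under Frobenius constraints appear in [Vardi et al., 2022; Magen and Shamir, 2023].

[Shalev-Shwartz et al., 2010; Feldman, 2016] show that empirical risk minimization can fail for convex losses in high dimension. [Magen and Shamir, 2023; Schliserman and Koren, 2024] show this for vector-valued linear predictors. Our counterexamples adapt these ideas to Cx-GNNs.

**Notations.** We cite equation ($k$) of [Cohen and Agmon, 2021] as (CA-$k$). All such references are to the proceedings version; we have not consulted its supplement. The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_2$. Matrices have finitely many columns, which may lie in a Hilbert space, and $\langle A,A'\rangle=\operatorname{tr}(A^*A')$. For a matrix with columns $a_k$, we have $\|A\|_{\mathrm F}\le\|A\|_*\le\sum_k\|a_k\|$.

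## 3 GNN Layers - Background

Let $S=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^T$ be a graph shift operator, with $V$ orthogonal. We fix one layer and omit its index. It maps a signal $X=[x^1,\dots,x^{F'}]\in\mathbb R^{n\times F'}$ to the $F$ features

$$
\sigma\Big(\sum_{g=1}^{F'}h^{fg}(S)x^g\Big),\qquad f=1,\dots,F,\tag{2}
$$

where each $h^{fg}$ is a polynomial of degree at most $K$ with coefficients in $[-R,R]$. Put $\rho_i:=RF'\sum_{k=0}^K|\lambda_i|^k$.

Our analysis applies to any family $\mathcal F_{\rm gnn}$ of maps of the form

$$
[\Phi(X)]_{if}=\sigma(\langle w_{if},y(X)\rangle),\qquad\|w_{if}\|\le r_i,\tag{3}
$$

where $y$ is a fixed map into a Euclidean space. Two instances are of interest.

- **The summed form** is the one used in the original theorem (CA-14). Here $y(X)=\sum_gx^g$, $w_{if}=\sum_gh^{fg}(\lambda_i)e_i$ and $r_i=\rho_i$.
- **The exact form** is the layer (2) itself. Here $y(X)$ stacks the vectors $x^g$, and $w_{if}$ stacks the vectors $h^{fg}(S)e_i$. Since $\|w_{if}\|^2=\sum_tV_{it}^2\sum_gh^{fg}(\lambda_t)^2$, we may take $r_i^2=\sum_tV_{it}^2\rho_t^2$.

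We keep both because (2) is generally not a function of $\sum_gx^g$.

### 3.1 Empirical Risk Minimization (ERM)

The samples $Z_j=(X_j,Y_j)$, $1\le j\le m$, and the test point $Z=(X,Y)$ are i.i.d. Here $X$ is the input of the layer, so any preceding layers are regarded as fixed. The optional target $Y$ may be, for example, an expert's action.

The loss $J(\cdot\,;Y):\mathbb R^{n\times F}\to\mathbb R$ is $L$-Lipschitz in the Frobenius norm, and $J(0;Y)$ is integrable. Convexity is not required. We call $J$ **node-additive** if $J(u;Y)=\sum_iJ_i(u_i;Y)$, where $u_i$ is the $i$th row of $u$ and each $J_i(0;Y)$ is integrable. This is the case when each robot is charged for its own action.

## 4 Convexification of a Layer

### 4.1 Valid Activation Functions

We consider the inverse polynomial kernel $\mathcal K(y,y')=1/(2-\langle y,y'\rangle)$ on the unit ball, and the Gaussian kernel $\mathcal K(y,y')=e^{-\gamma\|y-y'\|^2}$ on the unit sphere. As in [Zhang et al., 2017], inputs are normalized, meaning that $y(X)$ lies in the kernel's domain. In both cases $\mathcal K(y,y')=\sum_{d\ge0}\beta_d\langle y,y'\rangle^d$, with $\beta_d=2^{-d-1}$ and $\beta_d=e^{-2\gamma}(2\gamma)^d/d!$ respectively.

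An activation $\sigma(t)=\sum_d\sigma_dt^d$ is **valid** if

$$
C_\sigma(t):=\Big(\sum_d\sigma_d^2t^{2d}/\beta_d\Big)^{1/2}
$$

is finite for all $t$. Polynomials and $\sin$ are valid for both kernels. Every entire function, including erf and the smoothed hinge, is valid for the first.

In the Hilbert sum $\mathcal H$ of the tensor powers, define

$$
\varphi(y):=(\beta_d^{1/2}y^{\otimes d})_{d\ge0},\qquad\bar w:=(\sigma_d\beta_d^{-1/2}w^{\otimes d})_{d\ge0}.
$$

Then $\langle\varphi(y),\varphi(y')\rangle=\mathcal K(y,y')$, $\langle\bar w,\varphi(y)\rangle=\sigma(\langle w,y\rangle)$ and $\|\bar w\|=C_\sigma(\|w\|)$. Hence, each layer (3) is a linear predictor

$$
[P_A(X)]_{if}:=\langle a_{if},\varphi(y(X))\rangle,\tag{4}
$$

whose parameter $A$ has the $nF$ columns $a_{if}=\bar w_{if}$. With $B:=F\sum_iC_\sigma(r_i)$, this parameter lies in

$$
\mathcal A_{\rm col}:=\{A:\|a_{if}\|\le C_\sigma(r_i)\ \forall i,f\}\ \subseteq\ \mathcal A_{\rm nuc}:=\{A:\|A\|_*\le B\}.\tag{5}
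$$

For the summed form, $B$ is the radius $\tilde B:=F\sum_iC_\sigma(\rho_i)$ of (CA-20). The set $\mathcal A_{\rm col}$ is then the class (CA-25), with the summands of $\tilde B$ as its bounds, and $\mathcal A_{\rm nuc}$ is the constraint in (CA-21).

### 4.2 Learning a Cx-GNN Layer

Let $\mathcal A$ be either set in (5). List the training vectors $y(X_j)$, possibly with repetitions, and factorize their kernel matrix exactly as $QQ^T$, where $Q$ has $p$ columns. Let $v(y)$ hold the kernel values between $y$ and the listed vectors. The algorithm replaces $\varphi(y)$ in (4) by $Q^+v(y)\in\mathbb R^p$, and minimizes the empirical risk over $p\times nF$ matrices that obey the constraints of $\mathcal A$. Let $\hat A$ be any (measurably chosen) minimizer, and let $\tilde P$ be its predictor.

This also solves the ERM problem in $\mathcal H$. Indeed, let $\Gamma$ have the features of the listed vectors as columns, so that $\Gamma^*\Gamma=QQ^T$. For $U:=\Gamma(Q^+)^T$,

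$$
U^*\varphi(y)=Q^+v(y),\qquad UU^*=\Gamma(\Gamma^*\Gamma)^+\Gamma^*.
$$

The first identity gives $\tilde P=P_{U\hat A}$. By the second, $UU^*$ is the orthogonal projection onto the span of the training features. Thus $U$ and $U^*$ are contractions, and multiplying by them preserves the constraints (5). For each $A\in\mathcal A$, the matrix $U^*A$ is therefore feasible, and it makes the same predictions as $A$ on the sample. Consequently, **$U\hat A$ minimizes the empirical risk over $\mathcal A$.**

### 4.3 Convergence Analysis

The matrix $\mathbf K(X)\in\mathbb R^{F\times F}$ in (1) has entries $\mathcal K(y^f,y^{f'})$, where $y^f$ is the vector read by feature $f$. In (CA-14), as in (3), all features read the same vector. Hence,

$$
\|\mathbf K(X)\|_2=F\,\|\varphi(y(X))\|^2.\tag{6}
$$

Section 5.2 treats vectors that depend on $f$.

**Theorem 1.** *Consider layers of the form (3), with i.i.d. normalized inputs and an exact kernel factorization. Let $J$ be $L$-Lipschitz, let $\mathcal K$ be one of the two kernels above, and let $\sigma$ be valid. Put*

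$$
\Delta:=LB\sqrt{\frac{2\pi\,\mathbb E\|\mathbf K(X)\|_2}{m}}.
$$

*Then the excess risk, averaged over the training set,*

$$
\mathbb E\,J(\tilde P(X);Y)-\inf_{\Phi\in\mathcal F_{\rm gnn}}\mathbb E\,J(\Phi(X);Y),
$$

*is at most:*

- *(a) $\Delta$, if $\mathcal A=\mathcal A_{\rm col}$;*
- *(b) $\Delta$, if $\mathcal A=\mathcal A_{\rm nuc}$ and $J$ is node-additive;*
- *(c) $\sqrt n\,\Delta$, if $\mathcal A=\mathcal A_{\rm nuc}$.*

For the summed form and $mF\ge2$, parts (a) and (b) give (1) with $c=\sqrt{2\pi/\log2}<3.02$. If the traces in (CA-17) are read as one scalar per feature, then the output has a single row, and (b) covers every Lipschitz loss.

Write $J_A(Z):=J(P_A(X);Y)$ and $\mathcal R(A):=\mathbb EJ_A(Z)$. Let $D(A):=\mathcal R(A)-\frac1m\sum_jJ_A(Z_j)$ be the generalization gap. All suprema below are of continuous functions on separable sets, and are thus measurable.

**Lemma 1.** *Let $J(\cdot\,;Y)$ be $L(Y)$-Lipschitz, with $L(Y)$ bounded. Let $g_1,\dots,g_m\in\mathbb R^{n\times F}$ have i.i.d. $N(0,2\pi)$ entries, independent of the sample, and let $G$ have the columns*

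$$
G_{if}:=\frac1m\sum_{j=1}^mL(Y_j)\,[g_j]_{if}\,\varphi(y(X_j)).
$$

*Then, over any bounded set of parameters and for any bounded continuous penalty $\psi$,*

$$
\mathbb E\sup_A[D(A)-\psi(A)]\le\mathbb E\sup_A[\langle A,G\rangle-\psi(A)].
$$

*Proof.* Put $\xi_A(Z):=L(Y)P_A(X)$. For a pair $A,A'$, put $\delta(Z):=\|\xi_A(Z)-\xi_{A'}(Z)\|_{\mathrm F}$, so that $|J_A(Z)-J_{A'}(Z)|\le\delta(Z)$. Let $Z'$ and $g$ be independent copies of $Z$ and $g_1$. The variance $2\pi$ gives $\mathbb E|\langle g,u\rangle|=2\|u\|_{\mathrm F}$. For any bounded continuous $h$,

$$
\begin{aligned}
&2\,\mathbb E\sup_A[h(A)+\mathcal R(A)-J_A(Z)]\\
&\quad\le\mathbb E\sup_A[h(A)+J_A(Z')-J_A(Z)]+\mathbb E\sup_{A'}[h(A')+J_{A'}(Z)-J_{A'}(Z')]\\
&\quad\le\mathbb E\sup_{A,A'}[h(A)+h(A')+\delta(Z)+\delta(Z')]\\
&\quad\le\mathbb E\sup_{A,A'}[h(A)+h(A')+2\delta(Z)]\\
&\quad\le\mathbb E\sup_{A,A'}[h(A)+h(A')+|\langle g,\xi_A(Z)-\xi_{A'}(Z)\rangle|]\\
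&\quad=2\,\mathbb E\sup_A[h(A)+\langle g,\xi_A(Z)\rangle].
\end{aligned}
$$

The first and fourth inequalities move an expectation outside a supremum. The second is the Lipschitz property. The third splits the bracket into two identically distributed halves. In the last step, the absolute value can be dropped by symmetry in $A,A'$, and $-g$ has the law of $g$.

Now apply this inequality to $m(D-\psi)$ once for each $j$, conditioning on the variables with other indices and collecting all other terms in $h$. Each term $\mathcal R(A)-J_A(Z_j)$ is replaced by $\langle g_j,\xi_A(Z_j)\rangle$, and these sum to $m\langle A,G\rangle$. ∎

*Proof of Theorem 1.* Fix a layer $\Phi=P_{A^\circ}$ with $A^\circ\in\mathcal A$. By Section 4.2, the empirical risk of $U\hat A$ is at most that of $A^\circ$. Hence $\mathbb E\,\mathcal R(U\hat A)\le\mathcal R(A^\circ)+\mathbb E\sup_{\mathcal A}D$, and it suffices to bound the last term. The summands of $G_{if}$ are independent and centered, so (6) gives

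$$
\mathbb E\|G_{if}\|^2=\frac{2\pi}{mF}\,\mathbb E\big[L(Y)^2\|\mathbf K(X)\|_2\big].\tag{7}
$$

**(a) and (c).** Take $L(Y)\equiv L$ and $\psi=0$, so that (7) equals $\Delta^2/(FB^2)$. By Lemma 1 and Cauchy–Schwarz,

$$
\mathbb E\sup_{\mathcal A_{\rm col}}D\le\sum_{i,f}C_\sigma(r_i)\,\mathbb E\|G_{if}\|\le\frac{\Delta}{\sqrt F},\qquad
\mathbb E\sup_{\mathcal A_{\rm nuc}}D\le B\,\mathbb E\|G\|_{\mathrm F}\le\sqrt n\,\Delta.
$$

**(b).** Let $L_i(Y)$ be the Lipschitz constant of $J_i(\cdot\,;Y)$, which is the essential supremum of $\|\nabla J_i\|$. Since $\|\nabla J(u)\|^2=\sum_i\|\nabla J_i(u_i)\|^2$ and the rows vary freely, we have $\sum_iL_i(Y)^2\le L^2$.

Let $A_i$ consist of the $F$ columns of node $i$. Then $D(A)=\sum_iD_i(A_i)$, where $D_i$ is the gap of $J_i$. On $\mathcal A_{\rm nuc}$ we have $\sum_i\|A_i\|_{\mathrm F}^2\le B^2$. Thus, for every $\eta>0$,

$$
\sup_{\mathcal A_{\rm nuc}}D\le\eta B^2+\sum_i\ \sup_{\|A_i\|_{\mathrm F}\le B}\big[D_i(A_i)-\eta\|A_i\|_{\mathrm F}^2\big].\tag{8}
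$$

Apply Lemma 1 to each one-row loss $J_i$, and call the resulting matrix $G_i$. Since $\langle A_i,G_i\rangle-\eta\|A_i\|_{\mathrm F}^2\le\|G_i\|_{\mathrm F}^2/(4\eta)$, (7) yields

$$
\mathbb E\sup_{\mathcal A_{\rm nuc}}D\le\eta B^2+\frac1{4\eta}\sum_i\mathbb E\|G_i\|_{\mathrm F}^2\le\eta B^2+\frac{2\pi L^2\,\mathbb E\|\mathbf K(X)\|_2}{4\eta m}.
$$

The infimum over $\eta$ is $\Delta$. ∎

## 5 Extensions

The two results below are not needed for Theorem 1. They show that (1) does not depend on the peculiarities of the summed form.

### 5.1 The Exact Form with the Original Radius

For the exact form, the radius $B$ may differ from $\tilde B$. The original radius can be restored up to a factor $\sqrt2$.

**Proposition 1.** *For the exact form, parts (b) and (c) of Theorem 1 hold with $B$ replaced by $\sqrt2\tilde B$ in both $\mathcal A_{\rm nuc}$ and $\Delta$. So does part (a), if $\mathcal A_{\rm col}$ is replaced by the convex set $\mathcal A'$ defined in (9).*

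*Proof.* Put $c_1:=|\sigma_1|\beta_1^{-1/2}$ and $\chi(s):=(\sum_{d\ne1}\sigma_d^2s^d/\beta_d)^{1/2}$, so that $C_\sigma(t)^2=c_1^2t^2+\chi(t^2)^2$. The function $\chi$ is convex on $[0,\infty)$, being a weighted Euclidean norm of the nonnegative convex functions $s^{d/2}$, $d\neq1$.

Let $v_t$ be the columns of $V$, and let $M^f$ denote the $n$ columns of a parameter $M$ that belong to feature $f$. Define

$$
\mathcal A':=\{M+N:\ \|M^fv_t\|\le c_1\rho_t,\ \ \|N^fe_i\|\le\chi(r_i^2)\ \ \forall i,t,f\}.\tag{9}
$$

The parameter of every layer (2) lies in $\mathcal A'$. To see this, take $M$ to be its component of degree $d=1$, and use $h^{fg}(S)v_t=h^{fg}(\lambda_t)v_t$.

The matrix $(V_{it}^2)$ is doubly stochastic, so Jensen's inequality gives $\sum_i\chi(r_i^2)\le\sum_t\chi(\rho_t^2)$. The bounds in (9) therefore sum to at most

$$
F\sum_t\big(c_1\rho_t+\chi(\rho_t^2)\big)\le\sqrt2\tilde B.
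$$

Hence $\mathcal A'$ lies in the nuclear norm ball of this radius, and the proofs of (b) and (c) apply.

For (a), contractions preserve the constraints (9). By rotation invariance, $G^fv_t$ has the same second moment (7) as $G^fe_i$. Expand $\langle M,G\rangle$ in the basis $(v_t)$ and $\langle N,G\rangle$ in the basis $(e_i)$, and conclude as before. ∎

### 5.2 Feature-Dependent Inputs

Suppose that feature $f$ reads its own normalized vector $y^f(X)$ in (3) and (4), and that all these vectors are listed in Section 4.2. Then (6) may fail, but (1) still follows for $mF\ge2$.

**Proposition 2.** *In this setting, part (a) of Theorem 1 is unchanged. Part (b) holds with $2\pi$ replaced by $8eq$, where $q:=\lceil\log(2F)\rceil$.*

*Proof.* Lemma 1 holds with $y^f$ in the definition of $G_{if}$. Part (a) follows since $\|\varphi(y^f(X))\|^2\le\|\mathbf K(X)\|_2$.

For (b), put $t_i:=\|A_i\|_*$ and choose contractions $O_i$ with $\langle A_i,O_i\rangle=t_i$. The matrix $O:=[t_1O_1,\dots,t_nO_n]$ satisfies $\|O\|_2^2\le\sum_it_i^2=\langle A,O\rangle$, whence $\sum_it_i^2\le\|A\|_*^2$. We may therefore use the penalty $\eta\|A_i\|_*^2$ in (8), which gives

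$$
\mathbb E\sup_{\mathcal A_{\rm nuc}}D\le B\Big(\sum_i\mathbb E\|G_i\|_2^2\Big)^{1/2}.\tag{10}
$$

The proof of Lemma 1 only needs $g$ to be symmetric and integrable, with $\mathbb E|\langle g,u\rangle|\ge2\|u\|_{\mathrm F}$. Independent signs satisfy $\mathbb E|\sum_k\varepsilon_ku_k|\ge\|u\|/\sqrt2$ [Szarek, 1976], so we may use entries $\pm2\sqrt2$. Then $G_i=\sum_jM_j$, where the $M_j$ are independent, symmetrically distributed, have $F$ columns, and satisfy

$$
\|M_j\|_2^2=8L_i(Y_j)^2\,\|\mathbf K(X_j)\|_2/m^2.
$$

With fresh signs, $W:=\sum_j\varepsilon_jM_j$ has the law of $G_i$. As in [Tomczak-Jaegermann, 1974], we condition on the $M_j$ and expand a trace:

$$
\mathbb E_\varepsilon\|W\|_2^{2q}\le\mathbb E_\varepsilon\operatorname{tr}(W^*W)^q\le F\,\mathbb E_\varepsilon\Big(\sum_j\varepsilon_j\|M_j\|_2\Big)^{2q}\le F\Big(q\sum_j\|M_j\|_2^2\Big)^q.
$$

For the middle step, every product of signs has mean $0$ or $1$, and every trace is at most $F$ times the product of the norms. For the last step, the moments of a sign are at most those of a standard Gaussian, and $(2q-1)!!\le q^q$.

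Since $F^{1/q}\le e$, we obtain $\sum_i\mathbb E\|G_i\|_2^2\le8eqL^2\,\mathbb E\|\mathbf K(X)\|_2/m$. Substituting in (10) completes the proof. ∎

## 6 Limits of the Nuclear Norm Relaxation

We now show that node-additivity cannot simply be dropped from part (b). Take $F=F'=R=1$, $K=0$, $\sigma(t)=t$, the inverse polynomial kernel, and unit inputs. The summed and exact forms then coincide, and the layers are $X\mapsto hX$ with $|h|\le1$. Moreover, $C_\sigma(1)=2$, $\tilde B=2n$ and $\mathbf K(X)=1$. Thus (1) would bound the excess risk by $cL\tilde B\sqrt{\log m/m}$.

**Proposition 3.** *Let $\mathcal A=\mathcal A_{\rm nuc}$. For all large $m$, each of the following occurs for some $n$, exponential in $m$, and some distribution:*

- *(i) for a convex $1$-Lipschitz loss with no target, some choice of minimizer has expected excess risk at least $\tilde B/(16k)$, where $k:=\lceil16\log(2m)\rceil$;*
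- *(ii) for a convex $\frac54$-Lipschitz loss with a target, every choice of minimizer has expected excess risk at least $\tilde B/8$.*

*Proof.* In both examples the zero layer has risk $0$, so it suffices to bound the risk of $\tilde P$ from below.

**(i)** Choose a set $\Omega$ of $2m$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. Normalized random sign vectors achieve this with positive probability, since each pair fails with probability at most $e^{-k/8}\le(2m)^{-2}$ by Hoeffding's inequality. Let $n=k4^m$, and let $X$ be uniform on $\Omega$, padded with zeros.

As in [Magen and Shamir, 2023], we reserve output coordinates for each subset of inputs. Split $u\in\mathbb R^n$ into blocks $u_T\in\mathbb R^k$, one for each $T\subseteq\Omega$. With $r:=\tilde B/(2k)$, set

$$
J(u):=\max\Big\{0,\ \max_{T\subseteq\Omega,\ x\in\Omega\setminus T}\langle u_T,x\rangle-\frac r2\Big\}.
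$$

Let $\hat T$ be the set of observed inputs. The identity map of $\mathbb R^k$ has a parameter $A^\circ$ with $k$ columns of norm $2$. The predictor $\hat p$ of $U^*A^\circ$ satisfies $\hat p(x)=x$ on $\hat T$. Theorem 1(a), applied with $k$ nodes and the loss $\|u-X\|$, thus gives, for large $m$,

$$
\mathbb E\|\hat p(X)-X\|\le2k\sqrt{2\pi/m}\le1/8.
$$

Let $\hat A$ equal $rU^*A^\circ$ in block $\hat T$ and vanish elsewhere. Its nuclear norm is at most $2kr=\tilde B$ and its empirical risk is $0$, so it is a minimizer. With probability at least $1/2$, the test input lies outside $\hat T$, and then the loss is at least $r(1/2-\|\hat p(X)-X\|)$. The expected risk is therefore at least $r/4-r/8=\tilde B/(16k)$.

**(ii)** We adapt an example of [Shalev-Shwartz et al., 2010]. Let $n=2^m$, let $X$ be a fixed unit vector, and let $Y$ be uniform on $\{0,1\}^n$. With $\circ$ denoting the entrywise product, set

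$$
J(u;Y):=\|Y\circ u\|-\frac1{4\sqrt n}\sum_iu_i.
$$

The feasible outputs form the ball $\|u\|\le\tilde B$. By Jensen's inequality, $\mathbb EJ(u;Y)\ge\|u\|/2-\|u\|/4=\|u\|/4$.

With probability $1-(1-2^{-m})^n>1/2$, some coordinate $i$ vanishes in all $m$ targets, and then $e_i$ has negative empirical risk. Since $J$ is positively homogeneous, every minimizer then has $\|u\|=\tilde B$, and hence risk at least $\tilde B/4$. On the complementary event the risk is nonnegative. ∎

## 7 Conclusions and Future Work

For a layer with i.i.d. normalized inputs and an exact kernel factorization, we derived the Cx-GNN generalization bound from one exchange inequality and one variance computation, and removed its logarithm. The bound holds for all Lipschitz losses under filter-wise constraints, and for node-additive Lipschitz losses under the nuclear norm constraint. Under the latter constraint, it can fail for losses that couple the nodes.

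Our analysis does not cover approximate factorizations, several layers trained on the same data, or dependent samples from a swarm's trajectory. These are natural directions for future work.
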